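\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\allowdisplaybreaks

\begin{document}
\title{Privacy Amplification with Bounded Memory:\\ Asymptotically Optimal One-Pass Key Lengths for I.I.D.\ Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study privacy amplification by an algorithm that reads $n$ symbols of a known finite i.i.d.\ source once, cannot read back its output, and keeps $m$ nats of memory between symbols. The eavesdropper may be quantum, and a conditional variance of the source is assumed positive. Let $\varepsilon$ be the security parameter and $L=\log(1/\varepsilon)$. For $\log n\ll L\ll\min\{m,n\}$, we show that the optimal key length falls short of $nH(X|E)$ by $(1+o(1))\max_{k\ge1}\{\sqrt{2nW_kL}-(k-1)m\}$, where $W_k$ is an explicit sequence of dispersions. In this range we obtain a sharp threshold for the memory needed to match unrestricted hashing to second order. It is at most $\sqrt2-1$ times the usual finite-length penalty. For fixed $\varepsilon$ and $m\sim\theta^{-1}\log n$ with $0<\theta<1$, the optimal rate is an averaged R\'enyi entropy of order $1+\theta$. For fixed $\varepsilon$, attaining the Gaussian approximation requires $m/\sqrt n\to\infty$, and this is sufficient when the eavesdropper is classical.
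\end{abstract}

\section{Introduction}

Privacy amplification turns a string about which an eavesdropper, Eve, has partial knowledge into a secret key \cite{BBCM}. Its finite-length performance is usually bounded through the smooth min-entropy \cite{Renner}, which is closely tied to the information spectrum, or through the R\'enyi entropy \cite{Hay13}. Watanabe and Hayashi \cite{WH} compared the two approaches, combined them in a hybrid bound, and asked for a quantum extension. For a quantum Eve, a R\'enyi bound \cite{Dupuis} and the optimal second-order expansion \cite{SGC,RT} are now known.

These results say that about $\sqrt{2nV\log(1/\varepsilon)}$ nats of key are lost when $n$ symbols are hashed with a small security parameter $\varepsilon$, where $V$ is the dispersion. This is why implementations use very long blocks. A long block is costly, however, because the usual hash functions keep a state of size proportional to $n$. A device with memory $m$ that hashes blocks of $O(m)$ symbols separately pays the penalty in every block, and loses an amount of order $n\sqrt{\log(1/\varepsilon)/m}$.

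The first purpose of this paper is to find how much of this loss is forced by the memory. We consider a known i.i.d.\ source with classical or quantum side information, and allow every one-pass algorithm, including those whose output timing depends on the data. The dispersion splits as $V=V_1+V_2$, where $V_1$ is the part of the fluctuation that can be seen from the input and $V_2$ is the part that cannot. We assume $V_2>0$. With $L=\log(1/\varepsilon)$ and $\log n\ll L\ll\min\{m,n\}$, the optimal loss is asymptotic to
\[
\max_{k\ge1}\left\{\sqrt{2nW_kL}-(k-1)m\right\},
\qquad W_1=V,\quad W_2=V+\sqrt{VV_2},\quad\ldots
\]
(Theorem \ref{th:main}). In this range, memory of order $\sqrt{nL}$ is therefore as good as unlimited memory to second order, and we find the exact constant. Far below this threshold the loss is asymptotic to $nV_2L/(2m)$.

The reason is as follows. The memory acts as a pool that carries unused entropy forward. In \cite{WH}, the type 1 error is the event that the whole string has too little entropy. Here it becomes the event that \emph{some time window} has too little entropy for the key emitted in it, even with a full pool. If time is cut into $k$ windows, each window needs its own safety margin, and each cut gives back at most $m$. The algorithm learns the visible fluctuation only as time passes, and this determines $W_k$. The main obstacle in the direct part is that all windows must be controlled together against a quantum Eve. We handle it with a relative-entropy potential that passes through a hashing step with no multiplicative loss.

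The second purpose is to show that, at fixed $\varepsilon$, each of the two approaches in \cite{WH} is exact at its own scale of memory. With $m\sim\theta^{-1}\log n$ and $0<\theta<1$, the optimal rate is an averaged R\'enyi entropy of order $1+\theta$ (Theorem \ref{th:log}). The Gaussian approximation given by the information spectrum requires $m\gg\sqrt n$, and this suffices for a classical Eve (Theorem \ref{th:gauss}).

Earlier work on online extraction treats different questions. For arbitrary min-entropy sources, online extractors need space linear in their output length \cite{BRST}. Streaming extraction without side information is studied in \cite{ZB}, and accumulation of entropy in a linear state in \cite{DGSX}. The stream privacy amplification of \cite{HZM} (see also \cite{LPZZ}) uses a preshared secret of length linear in $n$. Cutting time into windows and counting paths that diverge and merge are classical ideas from convolutional coding \cite{Viterbi,Forney}, and we borrow both. A $\sqrt n$ scale caused by local fluctuations also appears in the depth of one-dimensional random encoders for quantum erasures \cite{Gullans}. To our knowledge, the trade-off between memory and key length has not been determined before, even for a classical Eve.

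Section \ref{sec:pre} sets up the problem, and Section \ref{sec:one} gives non-asymptotic bounds. Section \ref{sec:main} proves the trade-off, Section \ref{sec:fixed} treats fixed $\varepsilon$, and Section \ref{sec:num} evaluates an example. The lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}

Logarithms are natural, $a\ll b$ means $a=o(b)$, and $a^+=\max\{a,0\}$. The source consists of $n$ copies of
\[
\rho_{XE}=\sum_{x\in\X}P(x)|x\rangle\langle x|\otimes\rho_x ,
\]
where $\X$ is finite and $E$ has finite dimension. Without loss of generality, $P(x)>0$ for all $x$ and $\sigma=\sum_xP(x)\rho_x$ is invertible. Eve is \emph{classical} if the $\rho_x$ commute. Let $\mathcal S$ be the set of binary strings of a fixed length, and let $\ell=\log|\mathcal S|$. For $f:\X^n\to\mathcal S$ and $S=f(X^n)$, put
\[
d(f)=\tfrac12\|\rho_{SE^n}-\pi_S\otimes\sigma^{\otimes n}\|_1 ,
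\]
where $\pi_S$ is uniform.

\begin{definition}
The function $f$ has \emph{memory $m$} if there are sets $\mathcal Q_0,\dots,\mathcal Q_n$ with $|\mathcal Q_0|=1$ and $\log|\mathcal Q_t|\le m$, and maps $(q_{t-1},x_t)\mapsto(q_t,o_t)\in\mathcal Q_t\times\{0,1\}^*$, such that $f(x^n)$ is the concatenation $o_1\cdots o_n$. Let $\ell_m(n,\varepsilon)$ be the largest $\ell$ for which such an $f$ has $d(f)\le\varepsilon$.
\end{definition}

This is the usual branching-program measure of space. The maps may depend on $t$, and neither their description nor the scratch space within one step is charged. A public seed does not help, since its best value can be fixed. Because the total output length is constant, a reachable state $q_t$ determines how many bits have been emitted by time $t$.

\subsection{R\'enyi Entropy and Dispersions}

For $A\ge0$ let $Q_\theta(A)=\Tr(\sigma^{-\frac{\theta}{2(1+\theta)}}A\sigma^{-\frac{\theta}{2(1+\theta)}})^{1+\theta}$, with $\sigma$ replaced by $\sigma^{\otimes T}$ when $A$ acts on $E^T$. Define
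\[
h_\theta(x)=-\log P(x)-\tfrac1\theta\log Q_\theta(\rho_x),\qquad
h_0(x)=-\log P(x)-D(\rho_x\|\sigma).
\]
The last term of $h_\theta$ is the sandwiched R\'enyi divergence of order $1+\theta$. We use its standard properties \cite{Tom,HT}. In particular, $h_\theta\ge0$ because $P(x)\rho_x\le\sigma$, the function $h_\theta$ is smooth in $\theta\ge0$, and
\begin{equation}\label{eq:taylor}
h_\theta(x)=h_0(x)-\tfrac\theta2V(\rho_x\|\sigma)+O(\theta^2),
\end{equation}
where $V(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)^2-D(\rho\|\sigma)^2$. We extend $h_\theta$ additively to strings.

\begin{definition}
Let $H=\E h_0(X)=H(X|E)$ and $\bar H_{1+\theta}=\E h_\theta(X)$. Let
\[
V_1=\operatorname{Var}h_0(X),\qquad V_2=\sum_xP(x)V(\rho_x\|\sigma),\qquad V=V_1+V_2 .
\]
\end{definition}

Here $V$ is the usual dispersion of the source. \emph{All asymptotic statements below assume $V_2>0$.} By \eqref{eq:taylor} and $h_\theta\ge0$, this implies $H>0$.

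\subsection{Information Spectrum}

For a block $y\in\X^T$ let $A_y=\bigotimes_{t=1}^TP(y_t)\rho_{y_t}$, so that $\sum_yA_y=\sigma^{\otimes T}$. Let $\bar A_y$ be the pinching of $A_y$ by the eigenspaces of $\sigma^{\otimes T}$, and let $v_T\le(T+1)^{\dim E}$ be the number of these eigenspaces. The pinching inequality states that $A_y\le v_T\bar A_y$ \cite{Tom}. For each $y$, fix a common orthonormal eigenbasis $\{|z;y\rangle\}_z$ of $\bar A_y$ and $\sigma^{\otimes T}$.

\begin{definition}
Let $(Y,Z)$ have distribution $P(y,z)=\langle z;y|A_y|z;y\rangle$. The \emph{entropy density} of the block is the random variable $\imath=\imath(Y,Z)$, where
\[
\imath(y,z)=\log\frac{\langle z;y|\sigma^{\otimes T}|z;y\rangle}{P(y,z)} .
\]
\end{definition}

Clearly $Y\sim P^T$, $\imath\ge0$ and $\E e^{\imath}\le|\X|^T$. For a classical Eve we use the product basis, so that $\imath=-\log P(Y|Z)$. When $X^n$ is cut into consecutive blocks $Y_1,\dots,Y_N$, the pairs $(Y_i,Z_i)$ are independent, and $\imath_i$ denotes their densities.

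\begin{lemma}\label{lem:mgf}
For $0\le\theta\le1$, we have $v_T^{-\theta}e^{-\theta h_\theta(y)}\le\E[e^{-\theta\imath}\mid Y=y]\le e^{-\theta h_\theta(y)}$.
\end{lemma}

We also use the lower bound of the G\"artner--Ellis theorem \cite{DZ} in local form. Suppose that $a_n\to\infty$, that $a_n^{-1}\log\E e^{ta_n\xi_n}\to\psi(t)$ near some $t_0>0$, and that $\psi$ is differentiable at $t_0$. Then, for every $\delta>0$,
\begin{equation}\label{eq:GE}
\Pr\{\xi_n\ge\psi'(t_0)-\delta\}\ge\exp\{-a_n(t_0\psi'(t_0)-\psi(t_0))-o(a_n)\}.
\end{equation}
Indeed, Chernoff's bound shows that $\xi_n\to\psi'(t_0)$ in probability under the distribution tilted by $e^{t_0a_n\xi_n}$.

\begin{lemma}\label{lem:md}
Let $\log n\ll L\ll T\le n$, let $y\in\X^T$ have type $P+o(1)$, and fix $\beta,\delta>0$. Then
\begin{align}
\Pr\{\imath<h_0(y)-\sqrt{2V_2T\lambda}\mid y\}&\le e^{-\lambda+o(L)}\qquad(0\le\lambda\le2L),\label{eq:md1}\\
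\Pr\{\imath\le h_0(y)-\sqrt{2V_2T\beta L}+\delta\sqrt{TL}\mid y\}&\ge e^{-\beta L-o(L)},\label{eq:md2}\\
\Pr\{h_0(Y)\le TH-\sqrt{2V_1T\beta L}+\delta\sqrt{TL}\}&\ge e^{-\beta L-o(L)}.\label{eq:md3}
\end{align}
The bound \eqref{eq:md1} also holds if $y$ is cut into blocks and $\imath$ is the sum of their densities.
\end{lemma}

Since the lemma holds along every admissible sequence $(T,y,\lambda)$, its error terms are uniform in the applications below.

\section{Non-Asymptotic Bounds}\label{sec:one}

\subsection{Converse Bound}

Cut $X^n$ into $N$ blocks of arbitrary lengths. A \emph{window} $w=(j,i]$, with $0\le j<i\le N$, consists of blocks $j+1,\dots,i$. Write $\imath_w=\imath_{j+1}+\dots+\imath_i$, and let $\one_w$ be $1$ if $j>0$ and $0$ if $j=0$. Let $R_w$ be $\log2$ times the number of bits emitted while $w$ is read.

\begin{theorem}\label{th:conv}
Let $f$ have memory $m$. For each window, let $\gamma_w\in(-\infty,\infty]$ be any function of the pairs $(Y_h,Z_h)$ with $h\in w$. Then
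\[
d(f)\ge\Pr\{\exists w:\ R_w\ge\imath_w+m\one_w+\gamma_w\}-\sum_w\E e^{-\gamma_w}.
\]
\end{theorem}

\begin{IEEEproof}
Consider a window $w$, a reachable state $q$ at its start, and values $(y_w,z_w)$ of positive probability. The pair $(q,y_w)$ determines the string emitted during $w$ and its position in the key. Call $(w,q,y_w,z_w)$ \emph{deficient} if $R_w\ge\imath_w+m\one_w+\gamma_w$. Attach to this tuple the subspace of $E^n$ given by the vector $\bigotimes_{h\in w}|z_h;y_h\rangle$ on the window and the whole space elsewhere. This subspace is invariant under $\sigma^{\otimes n}$. Its weight, meaning the trace of $\sigma^{\otimes n}$ on it, is $P(y_w,z_w)e^{\imath_w}$.

For $s\in\mathcal S$, let $\Pi(s)$ project onto the sum of the subspaces of all deficient tuples whose emitted string agrees with $s$ at its position. Weight is subadditive on invariant subspaces, because dimension is subadditive within each eigenspace. A uniform $s$ agrees with a given tuple with probability $e^{-R_w}$, and there are at most $e^{m\one_w}$ states $q$. Hence the test $\sum_s|s\rangle\langle s|\otimes\Pi(s)$ accepts $\pi_S\otimes\sigma^{\otimes n}$ with probability at most $\sum_w\E e^{-\gamma_w}$.

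For each input $x^n$, the range of $\Pi(f(x^n))$ contains every vector of the orthonormal basis $\{\bigotimes_{h=1}^N|z_h;y_h\rangle\}$ for which some window is deficient. So the test accepts $\rho_{SE^n}$ with at least the probability in the statement.
\end{IEEEproof}

\subsection{Pool Hashing}

Let $n=Nb$, take blocks of length $b$, and write $v=v_b$ and $\sigma_b=\sigma^{\otimes b}$. Our algorithm stores the current block, a controller state $c_i$, and a pool $u_i\in\mathcal U$. The initial values $c_0,u_0$ are fixed, and $\mu=\log|\mathcal U|$.

The controller is deterministic: $c_i$ is a function of $(i,c_{i-1},Y_i)$. The pair $(i,c_i)$ determines the number $p_i$ of bits emitted so far, with $0=p_0\le\dots\le p_N=\ell/\log2$. The triple $(i,c_{i-1},Y_i)$ also determines a set $I_i\subset(p_{i-1},p_i]$ of key positions. Put $r_i=|I_i|\log2$.

Let $F_1,\dots,F_N$ be independent random functions, each with uniform and pairwise independent values. The value $F_i(c_{i-1},u_{i-1},Y_i)$ consists of the new pool $u_i$ and a sufficiently long bit string. The first $|I_i|$ bits of that string are written to the positions $I_i$. Any other positions in $(p_{i-1},p_i]$ are padded with zeros. Let $f_F$ be the resulting function, and let $p_{\rm pad}$ be the probability that padding occurs. The memory of $f_F$ is at most $\mu+b\log|\X|$ plus the logarithm of the number of controller states.

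For the analysis, define the \emph{virtual key} after step $i$ by filling all positions outside $I_1\cup\dots\cup I_i$ with private uniform bits. Let $\omega_i(s,c,u)$ be $e^\ell$ times the subnormalized state of $E^{ib}$ on the event that the virtual key is $s$ and $(c_i,u_i)=(c,u)$. Put $\bar\omega_i(s)=\sum_{c,u}\omega_i(s,c,u)$, so $\bar\omega_0=1$. Expectations of expressions in these operators are over $F$ and an independent uniform $s$. Thus
\begin{equation}\label{eq:virtual}
\E\,d(f_F)\le p_{\rm pad}+\tfrac12\E\|\bar\omega_N(s)-\sigma^{\otimes n}\|_1 .
\end{equation}

Fix $s$ and $F_1,\dots,F_{i-1}$. For an argument $\alpha=(c,u,y)$ of $F_i$, let $M_\alpha=\omega_{i-1}(s,c,u)\otimes A_y$, and let $r_\alpha$ be the corresponding value of $r_i$. Write $\alpha\to c'$ if the controller moves to $c'$. Let $\zeta_\alpha$ indicate that the bits written from $F_i(\alpha)$ agree with $s$. Let $\xi_{\alpha,u'}$ indicate that, in addition, the new pool is $u'$. These indicators have means $e^{-r_\alpha}$ and $e^{-r_\alpha-\mu}$, and each family is pairwise independent in $\alpha$. Since the sets $I_i$ are disjoint,
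\begin{equation}\label{eq:rec}
\omega_i(s,c',u')=\sum_{\alpha\to c'}\xi_{\alpha,u'}e^{r_\alpha}M_\alpha,\qquad
\bar\omega_i(s)=\sum_\alpha\zeta_\alpha e^{r_\alpha}M_\alpha,\qquad
\sum_\alpha M_\alpha=\bar\omega_{i-1}(s)\otimes\sigma_b .
\end{equation}

\subsection{Spectrum Bound}

For $A\ge0$ and $B>0$, define the potential
\[
\Psi(A,B)=D(A+B\|B)-\Tr A=\int_0^1\Tr A\{\log(tA+B)-\log B\}\,dt ,
\]
where $D(A\|B)=\Tr A(\log A-\log B)$. The second form follows by differentiating $\Psi(tA,B)$ in $t$.

\begin{lemma}\label{lem:psi}
The potential is nonnegative, homogeneous of degree one, and nonincreasing in $B$. It also has the following properties.
\begin{enumerate}
\item[(a)] $\Tr A\Pi\le3\Psi(A,B)+\Tr B\Pi$ for every projector $\Pi$.
\item[(b)] $\Psi(A\otimes A_y,B\otimes\sigma_b)\le\sum_zP(y,z)\,\Psi(A,v^{-1}e^{\imath(y,z)}B)$.
\item[(c)] Let $\xi_\alpha$ be pairwise independent indicators with means $p_\alpha$. If $C_\alpha\ge0$ and $\sum_\alpha p_\alpha C_\alpha\le\kappa B$, then for $\nu>0$,
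\[
\E\,\Psi\Big(\sum_\alpha\xi_\alpha C_\alpha,\nu B\Big)\le\sum_\alpha p_\alpha\Big\{\Psi(C_\alpha,(\nu+\kappa)B)+\log\frac{\nu+\kappa}{\nu}\,\Tr C_\alpha\Big\}.
\]
\end{enumerate}
\end{lemma}

The next bound involves the same windows as Theorem \ref{th:conv}.

\begin{theorem}\label{th:spec}
Let
\[
J_i=\sum_{j=0}^{i-1}\exp\Big\{\sum_{h=j+1}^i(r_h-\imath_h+\log v)-\mu\one_{(j,i]}\Big\}.
\]
For every $\eta>0$, pool hashing satisfies
\[
\E\,d(f_F)\le p_{\rm pad}+2N\eta+3\sum_{i=1}^N\E\log(1+N\eta^{-3}J_i).
\]
\end{theorem}

\begin{IEEEproof}
Put $J'_0=1$ and $J'_i=J_i+e^{-\mu}$ for $i\ge1$, so that $J_i=J'_{i-1}ve^{r_i-\imath_i}$. Define $\tau_0=1$ and $\tau_i=(\tau_{i-1}+\bar\omega_{i-1}(s))\otimes\sigma_b$. Then $\tau_i>0$ depends only on $s,F_1,\dots,F_{i-1}$, and $\E\Tr\tau_i=i+1$. We claim that, for all $c'$ and $\nu>0$,
\begin{align}
\E\sum_{\alpha\to c'}\Psi(M_\alpha,\nu e^{-r_\alpha}\tau_{i-1}\otimes\sigma_b)&\le\E\big[\one\{c_i=c'\}\log(1+J_i/\nu)\big]&&(i\ge1),\label{eq:ind1}\\
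\E\sum_{u'}\Psi(\omega_i(s,c',u'),\nu\tau_i)&\le\E\big[\one\{c_i=c'\}\log(1+J'_i/\nu)\big]&&(i\ge0).\label{eq:ind2}
\end{align}
For $i=0$, \eqref{eq:ind2} says $\Psi(1,\nu)\le\log(1+1/\nu)$, which is clear. To get \eqref{eq:ind1}, apply Lemma \ref{lem:psi}(b), and then apply \eqref{eq:ind2} at step $i-1$ for each $(c,y,z)$, with $\nu$ replaced by $\nu v^{-1}e^{\imath(y,z)-r_\alpha}$. The terms combine because $(Y_i,Z_i)$ is independent of $(c_{i-1},J'_{i-1})$.

To get \eqref{eq:ind2} at step $i$, apply Lemma \ref{lem:psi}(c) to \eqref{eq:rec} with $C_\alpha=e^{r_\alpha}M_\alpha$, $B=\tau_i$ and $\kappa=e^{-\mu}$. Sum over $u'$, and use homogeneity and $\tau_i\ge\tau_{i-1}\otimes\sigma_b$. With $\nu'=\nu+e^{-\mu}$, the left side of \eqref{eq:ind2} is at most
\[
\E\sum_{\alpha\to c'}\Psi(M_\alpha,\nu'e^{-r_\alpha}\tau_{i-1}\otimes\sigma_b)+\Pr\{c_i=c'\}\log\frac{\nu'}\nu .
\]
Now use \eqref{eq:ind1} and the identity $(1+J_i/\nu')\nu'/\nu=1+J'_i/\nu$. This proves the claim.

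Next let $\Theta_i=\bar\omega_i(s)-\bar\omega_{i-1}(s)\otimes\sigma_b$, and let $\Pi$ project onto its positive part. Fix $s,F_1,\dots,F_{i-1}$. Since $\E_{F_i}\Theta_i=0$,
\[
\tfrac12\E_{F_i}\|\Theta_i\|_1=\sum_\alpha\Tr M_\alpha G_\alpha,\qquad G_\alpha=\E_{F_i}[(e^{r_\alpha}\zeta_\alpha-1)\Pi]\le I .
\]
The variables $e^{r_\alpha}\zeta_\alpha-1$ are orthogonal, with second moments at most $e^{r_\alpha}$. Bessel's inequality, applied to the random vector $\Pi|\varphi\rangle$ for each $|\varphi\rangle$, gives $\sum_\alpha e^{-r_\alpha}G_\alpha^2\le I$. Let $\Pi_\alpha$ project onto the eigenvectors of $G_\alpha$ with eigenvalue above $\eta$. Then $G_\alpha\le\eta I+\Pi_\alpha$ and $\Pi_\alpha\le\eta^{-2}G_\alpha^2$. Lemma \ref{lem:psi}(a) yields
\[
\sum_\alpha\Tr M_\alpha G_\alpha\le\eta\Tr\bar\omega_{i-1}(s)+3\sum_\alpha\Psi(M_\alpha,\nu e^{-r_\alpha}\tau_{i-1}\otimes\sigma_b)+\nu\eta^{-2}\Tr\tau_{i-1}.
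\]
Take $\nu=\eta^3/N$, average, and use \eqref{eq:ind1} summed over $c'$. This gives $\frac12\E\|\Theta_i\|_1\le2\eta+3\E\log(1+N\eta^{-3}J_i)$. The theorem follows from \eqref{eq:virtual} and the triangle inequality.
\end{IEEEproof}

\subsection{R\'enyi Bound}

The polynomial factors in Theorem \ref{th:spec} matter when $m=O(\log n)$. For that case we use an operator form of the inequality behind Hayashi's bound in \cite{Hay11}.

\begin{lemma}\label{lem:ros}
Let $0<\theta\le1$ and $C_\alpha\ge0$, and let $\xi_\alpha$ be pairwise independent indicators with means $p_\alpha$. Then $\sum_\alpha Q_\theta(C_\alpha)\le Q_\theta(\sum_\alpha C_\alpha)$ and
\[
\E\,Q_\theta\Big(\sum_\alpha\xi_\alpha C_\alpha\Big)\le\sum_\alpha p_\alpha Q_\theta(C_\alpha)+Q_\theta\Big(\sum_\alpha p_\alpha C_\alpha\Big).
\]
\end{lemma}

\begin{theorem}\label{th:renyi}
Let $0<\theta\le1$, suppose that always $r_i\le\bar r(Y_i)$ for some function $\bar r$, and put $a=\E e^{\theta(\bar r(Y_1)-h_\theta(Y_1))}$. Then pool hashing satisfies
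\[
\E\,d(f_F)\le p_{\rm pad}+\sqrt{2a(1+Ne^{-\theta\mu})/\theta}.
\]
\end{theorem}

\begin{IEEEproof}
Let $\phi_i=\E Q_\theta(\bar\omega_i(s))$ and $\chi_i=\E\sum_{c,u}Q_\theta(\omega_i(s,c,u))$, so $\phi_0=\chi_0=1$. The functional $Q_\theta$ is multiplicative, $Q_\theta(\sigma_b)=1$, and $Q_\theta(A_y)=P(y)e^{-\theta h_\theta(y)}$. Lemma \ref{lem:ros} and \eqref{eq:rec} therefore give
\[
\phi_i\le a\chi_{i-1}+\phi_{i-1},\qquad \chi_i\le a\chi_{i-1}+e^{-\theta\mu}\phi_{i-1},
\]
where superadditivity is used to sum over $c'$ in the second inequality. Put $\Sigma=a\sum_{i<N}\chi_i$ and $a'=a(1+Ne^{-\theta\mu})$. The first inequality gives $\phi_i\le1+\Sigma$. Summing the second gives $\Sigma\le a'(1+\Sigma)$. The theorem is trivial if $a'>1/2$, and otherwise $\Sigma\le2a'$. The relative entropy is at most the R\'enyi divergence of order $1+\theta$. So the mean relative entropy between the virtual state and $\pi_S\otimes\sigma^{\otimes n}$ is at most $\theta^{-1}\log\phi_N\le2a'/\theta$. Pinsker's inequality and \eqref{eq:virtual} finish the proof.
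\end{IEEEproof}

\section{Trade-off between Memory and Key Length}\label{sec:main}

\begin{definition}
Let $W_0=0$ and
\begin{equation}\label{eq:W}
W_{k+1}=\tfrac12\Big(V+W_k+\sqrt{(V+W_k)^2-4V_1W_k}\Big).
\end{equation}
With $k$ ranging over the positive integers, let
\begin{equation}\label{eq:Delta}
\Delta=\max_{k\ge1}\Big\{\sqrt{2nW_kL}-(k-1)m\Big\}.
\end{equation}
\end{definition}

Thus $W_1=V$ and $W_2=V+\sqrt{VV_2}$. If $V_1=0$, then $W_k=kV$.

\begin{theorem}\label{th:main}
Let $V_2>0$. Let $m$ and $L=\log(1/\varepsilon)$ depend on $n$ so that $\log n\ll L\ll\min\{m,n\}$. Then
\[
\ell_m(n,\varepsilon)=nH-(1+o(1))\Delta .
\]
\end{theorem}

\begin{corollary}\label{cor}
Under the same assumptions, the unrestricted optimum $nH-(1+o(1))\sqrt{2nVL}$ is attained with memory $m$ if and only if
\[
\liminf_{n\to\infty}\frac m{\sqrt{2nVL}}\ge\sqrt{1+\sqrt{V_2/V}}-1 .
\]
If instead $m\ll\sqrt{nL}$, then $\ell_m(n,\varepsilon)=nH-(1+o(1))\,nV_2L/(2m)$.
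\end{corollary}

The proofs use the following facts, in which implied constants depend only on the source. We write $\bar\lambda_j=\lambda_1+\dots+\lambda_j$.

\begin{lemma}\label{lem:W}
\begin{enumerate}
\item[(a)] $W_k=\max\sum_{j=1}^k\big(\sqrt{V_1\lambda_j}+\sqrt{V_2(1-\bar\lambda_j)}\big)^2$, where the maximum is over $\lambda_j\ge0$ with $\bar\lambda_k\le1$.
\item[(b)] $W_k$ is increasing and concave in $k$, and $kV_2\le W_k\le\min\{kV,(\sqrt{V_1}+\sqrt{kV_2})^2\}$.
\item[(c)] $\max\{\sqrt{2nVL},\,nV_2L/(2m)\}\le\Delta=O(\sqrt{nL}+nL/m)$. A maximizer in \eqref{eq:Delta} has $k=O(1+nL/m^2)$, and for it both $\sqrt{nkL}$ and $(k-1)m$ are $O(\Delta)$.
\item[(d)] For $\delta\le1/2$, multiplying the two terms in \eqref{eq:Delta} by factors in $[1-\delta,1+\delta]$ changes the maximum by $O(\delta\Delta)$.
\end{enumerate}
\end{lemma}

In this section, a string of length $T\gg L$ is \emph{typical} if its type is within $(L/T)^{1/4}$ of $P$ in every coordinate. By Hoeffding's inequality, a string is atypical with probability at most $2|\X|e^{-2\sqrt{TL}}=e^{-\omega(L)}$. Note that every polynomial in $n$ is $e^{o(L)}$. Fix a small $\delta>0$.

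\subsection{Converse Part of Theorem \ref{th:main}}

Let $f$ have memory $m$ and $d(f)\le\varepsilon$, and let $k$ maximize \eqref{eq:Delta}. By passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$. Choose $\lambda_j\ge0$ with $\bar\lambda_k<1$ such that
\[
\beta_j=\sqrt{V_1\lambda_j}+\sqrt{V_2(1-\bar\lambda_j)}\quad\text{satisfies}\quad\sum_j\beta_j^2\ge(1-\delta)W_k .
\]
For constant $k$, Lemma \ref{lem:W}(a) gives a choice independent of $n$. For $k\to\infty$, take all $\lambda_j=0$ and use Lemma \ref{lem:W}(b).

Cut $X^n$ into $k$ blocks of lengths $T_j=n\beta_j^2/\sum_i\beta_i^2+O(1)$. These lengths are of order $n/k$, so $T_j\gg L$ by Lemma \ref{lem:W}(c). Let $R_j$ be the length, in nats, emitted during block $j$, and let $L_0=(1-\delta)L$. Define
\begin{align*}
\mathcal A_j&=\Big\{Y_j\text{ is typical and }h_0(Y_j)\le T_jH-\sqrt{2V_1T_j\lambda_jL_0}+\delta\sqrt{T_jL}\Big\},\\
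\mathcal B_j&=\Big\{R_j\ge h_0(Y_j)-\sqrt{2V_2T_j(1-\bar\lambda_j)L_0}+\delta\sqrt{T_jL}+m\one\{j>1\}+L\Big\}.
\end{align*}
If $\lambda_j=0$, Hoeffding's inequality gives $\Pr\mathcal A_j\ge1-e^{-\Omega(L)}=1-o(1/n)$. For the boundedly many other $j$, we use \eqref{eq:md3}. Thus $\mathcal A^j=\mathcal A_1\cap\dots\cap\mathcal A_j$ has probability at least $e^{-\bar\lambda_jL_0-o(L)}$, uniformly in $j$.

Apply Theorem \ref{th:conv} with $\gamma_w=L$ for the window consisting of block $j$, and $\gamma_w=\infty$ otherwise. The event $\mathcal A^j\cap\mathcal B_j$ depends only on $Y_1,\dots,Y_j$, so \eqref{eq:md2} gives
\[
\Pr(\mathcal A^j\cap\mathcal B_j)\,e^{-(1-\bar\lambda_j)L_0-o(L)}\le2\varepsilon .
\]
Hence $\Pr(\mathcal B_j\mid\mathcal A^j)\le e^{-\delta L+o(L)}$. Later blocks are independent of $Y_1,\dots,Y_j$, so $\Pr(\mathcal B_j\mid\mathcal A^k)$ has the same value. By the union bound, some input lies in every $\mathcal A_j$ and in no $\mathcal B_j$. For this input,
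\begin{align*}
\ell=\sum_jR_j&\le nH-\sum_j\beta_j\sqrt{2T_jL_0}+2\delta\sqrt{nkL}+(k-1)m+kL\\
&\le nH-(1-\delta-o(1))\sqrt{2nW_kL}+2\delta\sqrt{nkL}+(k-1)m+kL .
\end{align*}
Since $L\ll\min\{m,n\}$, Lemma \ref{lem:W}(c) gives $kL=o(\Delta)$. It then gives $\ell\le nH-(1-O(\delta))\Delta$ for large $n$. \hfill\IEEEQED

\subsection{Direct Part of Theorem \ref{th:main}}

\emph{Parameters.} Since $W_k\le kV$, replacing $m$ by $\min\{m,\sqrt{2nVL}\}$ does not change $\Delta$. So assume $m\le\sqrt{2nVL}\le\Delta$. Choose integers $b$ and $K\to\infty$ with
\[
\max\{L,\ m(\log n)/L\}\ll b,\qquad Kb\ll m,\qquad K\log n\ll L .
\]
After discarding $o(\Delta)$ symbols, we may assume that $Kb$ divides $n$. Group the $N=n/b$ blocks into $K$ \emph{segments} of $B=n/K$ symbols. By Lemma \ref{lem:W}(c),
\begin{equation}\label{eq:overhead}
N\log(2v)=O(n(\log n)/b)=o(nL/m)=o(\Delta).
\end{equation}

\emph{Controller.} The \emph{cost} of a segment of type $\hat P$ is $B\,D(\hat P\|P)$. Let $\Lambda_i$ be the total cost of the segments completed by the end of block $i$. A type has probability at most $e^{-\text{cost}}$, so
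\begin{equation}\label{eq:cost}
\E e^{\Lambda_N}\le(n+1)^{K|\X|}=e^{o(L)}.
\end{equation}
Let $L_1=(1+\delta)L$. Define the \emph{reserve} by $\Gamma_0=0$ and
\begin{equation}\label{eq:reserve}
\Gamma_i=\max_{0\le j<i}\Big\{\Gamma_j+\sqrt{2V_2(i-j)b\,(L_1-\Lambda_i)^+}-\mu\one_{(j,i]}+8L\Big\}.
\end{equation}
Thus an input that is already unlikely receives less protection against the unseen fluctuation. Put
\[
\tilde r_i=h_0(Y_i)-\log v-(\Gamma_i-\Gamma_{i-1}).
\]
Let $I_i$ consist of the next $\lfloor\tilde r_i^+/\log2\rfloor$ key positions, or of all remaining positions if there are fewer. Any positions left at the end are padded. The key length is $\ell=nH-(1+C\delta)\Delta$, rounded down to whole bits, with a constant $C$ chosen below. The controller stores the symbol counts of the segments and the number of emitted bits. This takes $O(K\log n)$ nats, so we can take $\mu=m-o(m)$.

Call the input \emph{regular} if all its blocks are typical and $\Lambda_N\le L_1$. By \eqref{eq:cost}, the input is irregular with probability at most $e^{-L_1+o(L)}$. Since $\Lambda_i$ is nondecreasing and the square root is subadditive, \eqref{eq:reserve} gives $\Gamma_i-\Gamma_{i-1}\le\sqrt{2V_2bL_1}+8L=o(b)$. Hence $0\le r_i\le\tilde r_i$ on regular inputs.

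\emph{Regular inputs need no padding.} Unrolling \eqref{eq:reserve} gives indices $0=i_0<\dots<i_k=N$ such that
\[
\Gamma_N=\sum_{j=1}^k\sqrt{2V_2T_j(1-\bar\lambda_j)L_1}-(k-1)\mu+8kL,
\]
where $T_j=(i_j-i_{j-1})b$ and $\lambda_j=(\Lambda_{i_j}-\Lambda_{i_{j-1}})/L_1$. A segment has type $\hat P=P+o(1)$, so $\chi^2(\hat P\|P)=(2+o(1))D(\hat P\|P)$. By Cauchy--Schwarz, its value of $h_0$ differs from $BH$ by at most $(1+o(1))\sqrt{2V_1B\cdot\text{cost}}$. The segments that end in $(i_{j-1},i_j]$ have total length at most $T_j+B$ and total cost $\lambda_jL_1$. Therefore
\[
nH-h_0(X^n)\le(1+o(1))\sum_{j=1}^k\sqrt{2V_1(T_j+B)\lambda_jL_1}.
\]
Add the last two displays, and use $\sqrt{T_j+B}\le\sqrt{T_j}+\sqrt B$, Cauchy--Schwarz and Lemma \ref{lem:W}(a). We get
\[
nH-h_0(X^n)+\Gamma_N\le(1+o(1))\Big(\sqrt{2nW_kL_1}+\sqrt{2V_1kBL_1}\Big)-(k-1)(\mu-8L)+8L .
\]
Since $kB\le nW_k/(KV_2)$, the second root is negligible against the first, uniformly in $k$. By Lemma \ref{lem:W}(d), the right side is at most $(1+O(\delta))\Delta$. Together with \eqref{eq:overhead}, this shows $\sum_i(\tilde r_i-\log2)\ge\ell$ for large $n$, with $C$ depending only on the source. So $p_{\rm pad}\le e^{-L_1+o(L)}$.

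\emph{Security.} On a regular input, \eqref{eq:reserve} shows that the $j$th exponent in $J_i$ is at most
\[
\sum_{h=j+1}^i(h_0(Y_h)-\imath_h)-\sqrt{2V_2(i-j)b\,(L_1-\Lambda_i)}-8L .
\]
Given the input, this exceeds $-8L$ with probability at most $e^{-L_1+\Lambda_N+o(L)}$, by \eqref{eq:md1}. Average with \eqref{eq:cost} and take a union bound over $(j,i)$. Outside an event of probability $e^{-L_1+o(L)}$, we then have $J_i\le N\varepsilon^8$ for all $i$.

Take $\eta=\varepsilon^2$ in Theorem \ref{th:spec}. Since $\imath_h\ge0$ and $\sum_hr_h\le\ell$, the logarithm there is always $O(n)$. Hence
\[
\E\,d(f_F)\le2N\varepsilon^2+3N^3\varepsilon^2+O(n^2)e^{-L_1+o(L)}=o(\varepsilon).
\]
Some value of $F$ thus has $d(f_F)\le\varepsilon$ for large $n$. Letting $\delta\to0$ in both parts proves Theorem \ref{th:main}. \hfill\IEEEQED

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
The unrestricted optimum is the case $m=n\log|\X|$. The sequence $\sqrt{W_k}$ is concave, so $k=1$ maximizes \eqref{eq:Delta} exactly when $m\ge(\sqrt{W_2}-\sqrt{W_1})\sqrt{2nL}$. This and Lemma \ref{lem:W}(d) give sufficiency, and the term $k=2$ gives necessity. Finally, Lemma \ref{lem:W}(b),(c) give
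\[
\frac{nV_2L}{2m}\le\Delta\le\frac{nV_2L}{2m}+m+\sqrt{2nV_1L},
\]
which proves the last claim.
\end{IEEEproof}

\section{Fixed Security Parameter}\label{sec:fixed}

\subsection{Logarithmic Memory}

\begin{theorem}\label{th:log}
Let $V_2>0$, and fix $\varepsilon,\theta\in(0,1)$. If $m/\log n\to1/\theta$, then $\ell_m(n,\varepsilon)/n\to\bar H_{1+\theta}$.
\end{theorem}

\begin{IEEEproof}
For the direct part, fix $\theta'\in(\theta,1)$ and a small $\delta>0$. We show that the rate $(1-2\delta)\bar H_{1+\theta'}$ is achievable, and may assume that it is positive. Take $b=\lceil\sqrt m\rceil$ and $\bar r(y)=(1-\delta)h_{\theta'}(y)$. Group the blocks into segments of $B=b\lceil m^2\rceil$ symbols, and discard the remainder. Give each segment its own interval of $\lfloor(1-2\delta)B\bar H_{1+\theta'}/\log2\rfloor$ key positions. A block $y$ writes the next $\lfloor\bar r(y)/\log2\rfloor$ positions of that interval, as far as they last. Unused positions are padded at the end of the segment.

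The controller needs $O(\log m)$ nats, so $\mu=m-o(m)$ and $Ne^{-\theta'\mu}\to0$. Hoeffding's inequality gives $p_{\rm pad}\le ne^{-\Omega(B)}\to0$. In Theorem \ref{th:renyi} with parameter $\theta'$, we have $a=(\E e^{-\theta'\delta h_{\theta'}(X)})^b\to0$. Thus $\E\,d(f_F)\to0$. Now let $\delta\to0$ and $\theta'\to\theta$.

For the converse, put $\psi(t)=-t\bar H_{1+t}$. Here we call a block of length $T$ typical if its type is within $T^{-1/4}$ of $P$. By Lemma \ref{lem:mgf}, $T^{-1}\log\E[e^{-t\imath}\mid y]\to\psi(t)$ on $[0,1]$ for typical $y$. So $\psi$ is convex there. Since $\psi(0)=0$ and $\psi''(0)=V_2>0$, the number $I_\theta=\theta\psi'(\theta)-\psi(\theta)$ is positive.

Fix a small $\delta>0$. Cut $X^n$ into $N$ blocks of length $T=\lfloor(\log n)/(I_\theta+\delta)\rfloor$, and regard a shorter last block as atypical. Let $\mathcal G_j$ be the event that $Y_j$ is typical and $-\imath_j\ge T(\psi'(\theta)-\delta)$. For typical $y$, \eqref{eq:GE} and Chernoff's bound give
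\[
e^{-TI_\theta-o(T)}\le\Pr(\mathcal G_j\mid Y_j=y)\le e^{-T(I_\theta-\delta)+o(T)}.
\]
Apply Theorem \ref{th:conv} to the single-block windows, with $\gamma_j=3\delta T$ on $\mathcal G_j$ and $\gamma_j=2\log n$ otherwise. Then $\sum_j\E e^{-\gamma_j}\le e^{-\delta T+o(T)}+1/n\to0$. Since $m=T(I_\theta+\delta)/\theta+o(T)$, on $\mathcal G_j$ we have, for large $n$,
\[
\imath_j+m+\gamma_j\le TR^*,\qquad R^*=\bar H_{1+\theta}+(5+1/\theta)\delta .
\]

Suppose that $\ell\ge n(R^*+\delta)$. With probability tending to one, all but $o(N)$ blocks are typical. Also, by $\E e^{\imath_j}\le|\X|^T$ and Markov's inequality, there is a constant $C$ such that $\imath_j+m+\gamma_j\le CT$ for all $j$, with probability tending to one. On this event, any block with $R_j\ge CT$ is deficient.

Now take an input with $o(N)$ atypical blocks and all $R_j<CT$. Since $\sum_jR_j=\ell$, it has $\Omega(N)$ typical blocks with $R_j\ge TR^*$. Given the input, the events $\mathcal G_j$ are independent, and $Ne^{-TI_\theta-o(T)}\to\infty$. So one of these blocks is deficient with probability tending to one. Therefore $d(f)\to1$, and we let $\delta\to0$.
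\end{IEEEproof}

If Eve is classical and $h_\theta(x)$ does not depend on $x$, then $\bar H_{1+\theta}$ is exactly the R\'enyi entropy $H_{1+\theta}(P_{XZ}|P_Z)$ used in \cite{WH}.

\subsection{Gaussian Approximation}

Let $\Phi$ be the standard Gaussian distribution function.

\begin{theorem}\label{th:gauss}
Let $V_2>0$ and fix $\varepsilon\in(0,1)$. If
\begin{equation}\label{eq:gauss}
\ell_m(n,\varepsilon)=nH+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+o(\sqrt n),
\end{equation}
then $m/\sqrt n\to\infty$. If Eve is classical, then $m/\sqrt n\to\infty$ also implies \eqref{eq:gauss}.
\end{theorem}

\begin{IEEEproof}
Let $y\in\X^T$ have type $P+o(1)$. Lemma \ref{lem:mgf} with $\theta=t/\sqrt T$ shows that the conditional moment generating function of $(h_0(y)-\imath)/\sqrt T$ tends to $e^{V_2t^2/2}$ for every $t>0$. Convergence on an interval implies convergence in distribution \cite{MRS}; this argument is used in \cite{HT}.

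Cut $X^n$ into two halves. By the above and the central limit theorem for $h_0$, $(\imath_1+\imath_2-nH)/\sqrt n$ is asymptotically $\mathcal N(0,V)$. Apply Theorem \ref{th:conv} with $\gamma_w=\log n$ for all three windows. The full window alone gives ``$\le$'' in \eqref{eq:gauss} for every $m$.

Suppose that \eqref{eq:gauss} holds and that $m=O(\sqrt n)$ along a subsequence. For an optimal $f$, the full window is deficient with probability $\varepsilon+o(1)$. Every input has a half $j$ with $R_j\ge\ell/2$. With probability bounded away from zero, both halves have types $P+O(n^{-1/2})$. Given such an input, $\imath_1$ and $\imath_2$ are independent and asymptotically Gaussian, with centers $nH/2+O(\sqrt n)$ and variances $nV_2/2$. So the event
\[
\imath_j\le\ell/2-m-\log n,\qquad \imath_1+\imath_2>\ell
\]
has probability bounded away from zero. On this event, half $j$ is deficient and the full window is not. Hence $\liminf d(f)>\varepsilon$ along the subsequence, a contradiction.

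Now let Eve be classical and $m\gg\sqrt n$. Use pool hashing with $b=\lceil n^{1/4}\rceil$, fixed lengths $r_i$ and no padding, discarding fewer than $b$ symbols. Then $\mu=m-o(m)$. Fix Eve's string, and call $x^n$ \emph{good} if $R_w\le\imath_w+\mu\one_w-3\log n$ for every window. Let $p$ be the conditional probability that the input is not good.

Run the algorithm on two inputs $x,x'$. Let $\mathcal D$ be the set of steps at which both runs give the same argument to $F_i$. The input blocks agree on $\mathcal D$. At a step $i\notin\mathcal D$, the outputs agree with conditional probability $e^{-r_i}$. If $i+1\in\mathcal D$, the pools must also agree, which costs a further factor $e^{-\mu}$.

Average over independent $x,x'$ drawn from the conditional distribution, keeping only good pairs. The pattern $\mathcal D=\emptyset$ contributes at most $(1-p)^2$ to $e^\ell$ times the collision probability. For a given good $x$, a pattern made of $k$ maximal intervals $w$ contributes at most $\prod_we^{R_w-\imath_w-\mu\one_w}\le n^{-3k}$. There are at most $\binom{n^2}k$ such patterns, so the nonempty patterns contribute at most $e^{1/n}-1$. Cauchy--Schwarz and an average over Eve's string give
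\[
\E\,d(f_F)\le\Pr\{X^n\text{ is not good}\}+\tfrac12\sqrt{e^{1/n}-1}.
\]

Fix $\varepsilon'\in(0,\varepsilon)$. Let the total output at a block boundary $t<n$ be $(tH-m/2)^+$, and let $\ell=nH+\sqrt{nV}\Phi^{-1}(\varepsilon')$, both rounded down to whole bits. With probability tending to one, $\imath_1\ge3\log n$ and, by Kolmogorov's inequality, the density of every prefix of length $t$ is within $m/10$ of $tH$. Then every proper initial window satisfies the goodness condition. So does every later window, because it has $R_w\le\imath_w+7m/10+o(m)$. The full window fails with probability $\varepsilon'+o(1)$. Thus $\E\,d(f_F)\le\varepsilon$ for large $n$, and we let $\varepsilon'\to\varepsilon$.
\end{IEEEproof}

\section{Numerical Calculation}\label{sec:num}

We take the example of \cite{WH}: a uniform bit that Eve sees through a binary symmetric channel with crossover probability $q=0.11$. Here
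\[
V_1=0,\qquad V=V_2=q(1-q)\log^2\frac{1-q}q\approx0.428,\qquad
\bar H_{1+\theta}=-\frac1\theta\log\big(q^{1+\theta}+(1-q)^{1+\theta}\big).
\]
For $n=10^6$ and $\varepsilon=10^{-10}$, the entropy $nH$ is about $5\times10^5$ bits, and \eqref{eq:Delta} takes the following values.
\begin{center}
\begin{tabular}{l|ccc}
memory $m$ (bits) & $\ge2660$ & $2000$ & $1000$\\ \hline
maximizer $k$ & $1$ & $3$ & $10$\\
loss $\Delta$ (bits) & $6.4\times10^3$ & $7.1\times10^3$ & $1.13\times10^4$
\end{tabular}
\end{center}
In comparison, the leading-order loss from hashing blocks of $1000$ symbols separately is about $2\times10^5$ bits. These figures evaluate leading terms only and are not finite-length guarantees. Such guarantees must be computed from Theorems \ref{th:conv}--\ref{th:renyi}.

\section{Conclusions}

For i.i.d.\ sources with $V_2>0$ and quantum side information, we have found the leading term of the key-length loss in one-pass privacy amplification, in the range $\log n\ll\log(1/\varepsilon)\ll\min\{m,n\}$. In this range, a memory smaller than the finite-length penalty itself is already enough for second-order optimality. At fixed $\varepsilon$, an averaged R\'enyi entropy is the exact rate for memory $\theta^{-1}\log n$ with $0<\theta<1$.

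We have not proved that $m\gg\sqrt n$ suffices in Theorem \ref{th:gauss} for a quantum Eve. The exact loss at fixed $\varepsilon$ for intermediate memory, and the case $m=O(\log(1/\varepsilon))$, also remain open.

\appendices

\section{Proof of Lemma \ref{lem:mgf}}

We have $P(y)\E[e^{-\theta\imath}\mid y]=Q_\theta(\bar A_y)$ and $P(y)e^{-\theta h_\theta(y)}=Q_\theta(A_y)$. So the lemma is the standard pinching estimate \cite{HT}. Data processing gives $Q_\theta(\bar A_y)\le Q_\theta(A_y)$. For the other direction, let $C$ and $\bar C$ be $A_y$ and $\bar A_y$ after the conjugation in the definition of $Q_\theta$. Then $C\le v_T\bar C$, and $\bar C$ is the pinching of $C$. Operator monotonicity of $t^\theta$ gives $\Tr C^{1+\theta}\le v_T^\theta\Tr C\bar C^\theta=v_T^\theta\Tr\bar C^{1+\theta}$. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:md}}

For $\theta\to0$, Lemma \ref{lem:mgf} and \eqref{eq:taylor} give
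\[
\log\E[e^{\theta(h_0(y)-\imath)}\mid y]\le(V_2+o(1))T\theta^2/2 .
\]
This also holds for a sum over blocks, by independence. Chernoff's bound with $\theta=\sqrt{2\lambda/(V_2T)}$ gives \eqref{eq:md1}. For a single block, the reverse inequality holds up to $O(\log n)=o(L)$. Thus $\xi_n=(h_0(y)-\imath)/\sqrt{TL}$ satisfies the hypothesis of \eqref{eq:GE} with $a_n=L$ and $\psi(t)=V_2t^2/2$. Taking $t_0=\sqrt{2\beta/V_2}$ gives \eqref{eq:md2}. If $V_1>0$, the same argument for $(TH-h_0(Y))/\sqrt{TL}$ gives \eqref{eq:md3}. If $V_1=0$, the event in \eqref{eq:md3} is certain. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:psi}}

Nonnegativity and homogeneity follow from the integral form. Joint convexity and homogeneity of $D$ give $D(A+B+B'\|B+B')\le D(A+B\|B)$ for $B'\ge0$, which is the monotonicity.

(a) Let $p=\Tr A\Pi$ and $q=\Tr B\Pi$. We may assume $p\ge q>0$. Apply data processing to the measurement $\{\Pi,I-\Pi\}$, and drop the nonnegative term of the second outcome. This gives
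\[
\Psi(A,B)\ge(p+q)\log(1+p/q)-p\ge(2\log2-1)p\ge p/3 .
\]

(b) In the integral form, replace $A_y$ inside the logarithm by $v\bar A_y$. By operator monotonicity this does not decrease the value. The difference of logarithms is now block diagonal with respect to the basis $\{|z;y\rangle\}$. Its $z$th block is $\log(tA+B_z)-\log B_z$, where $B_z=v^{-1}e^{\imath(y,z)}B$. Taking the trace against $A\otimes A_y$ gives this block the weight $P(y,z)$. Blocks with $P(y,z)=0$ contribute nothing.

(c) Let $C=\sum_\alpha\xi_\alpha C_\alpha$. By pairwise independence, $\E[C\mid\xi_\alpha=1]\le C_\alpha+\kappa B$. Operator concavity and monotonicity of the logarithm give, for $0\le t\le1$,
\[
\E\Tr C\log(tC+\nu B)=\sum_\alpha p_\alpha\Tr C_\alpha\,\E[\log(tC+\nu B)\mid\xi_\alpha=1]\le\sum_\alpha p_\alpha\Tr C_\alpha\log(tC_\alpha+(\nu+\kappa)B).
\]
Subtract $\E\Tr C\log(\nu B)$ and integrate over $t$. \hfill\IEEEQED

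\section{Proof of Lemma \ref{lem:ros}}

After conjugating all operators, we may take $Q_\theta(C)=\Tr C^{1+\theta}$. Superadditivity follows from $(\sum_\beta C_\beta)^\theta\ge C_\alpha^\theta$. Put $\bar C=\sum_\alpha p_\alpha C_\alpha$. As in the preceding proof, operator concavity and monotonicity of $t^\theta$ give
\[
\E\Tr\Big(\sum_\alpha\xi_\alpha C_\alpha\Big)^{1+\theta}\le\sum_\alpha p_\alpha\Tr C_\alpha(C_\alpha+\bar C)^\theta .
\]
For $A,B\ge0$ and every unitarily invariant norm, $\|(A+B)^\theta-B^\theta\|\le\|A^\theta\|$ \cite{Ando}. H\"older's inequality with exponents $1+\theta$ and $(1+\theta)/\theta$ then gives $\Tr A(A+B)^\theta\le\Tr A^{1+\theta}+\Tr AB^\theta$. Apply this with $A=C_\alpha$ and $B=\bar C$, and sum. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:W}}

(a) Let $W'_k$ be the stated maximum, with $W'_0=0$. Separating $\lambda_1$ and rescaling the other variables gives
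\begin{equation}\label{eq:Wrec}
W'_{k+1}=\max_{0\le\lambda\le1}\Big\{\big(\sqrt{V_1\lambda}+\sqrt{V_2(1-\lambda)}\big)^2+(1-\lambda)W'_k\Big\}.
\end{equation}
This is the largest eigenvalue of the symmetric $2\times2$ matrix with diagonal entries $V_1$ and $V_2+W'_k$ and off-diagonal entry $\sqrt{V_1V_2}$. Its trace is $V+W'_k$ and its determinant is $V_1W'_k$. So $W'_k$ satisfies \eqref{eq:W}.

(b) By \eqref{eq:Wrec}, the increment $W_{k+1}-W_k$ lies in $[V_2,V]$ and is nonincreasing as a function of $W_k$. This gives monotonicity, concavity and $kV_2\le W_k\le kV$. The remaining bound is Minkowski's inequality applied to (a).

(c) The lower bounds follow from $k=1$, and from $k=\lceil nV_2L/(2m^2)\rceil$ with $W_k\ge kV_2$. Now suppose that
\begin{equation}\label{eq:relevant}
(k-1)m\le3\sqrt{2nW_kL}.
\end{equation}
Since $W_k\le kV$, we get $k=O(1+nL/m^2)$. So $\sqrt{nkL}$ and $(k-1)m$ are $O(\sqrt{nL}+nL/m)$, which is $O(\Delta)$ by the lower bounds. A maximizer satisfies \eqref{eq:relevant} because $\Delta>0$.

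(d) The perturbed maximum is positive, so its maximizer also satisfies \eqref{eq:relevant}. For every such $k$, the perturbation changes the expression by $O(\delta\Delta)$. \hfill\IEEEQED

\end{document}
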